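# Sample Complexity Exponents for Certifying Gaussian Policies over Linearly Parametrized Control Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Kobilarov's performance certificate for stochastic policy optimization grows exponentially with the Rényi divergence between the new and old policies. We determine how far this divergence, when finite, can be reduced for Gaussian policies, a control law linear in its parameters, and unknown dynamics. For $N$ steps with a scalar input, it suffices to keep the mean term and the $N$ most extreme relative covariance eigenvalues on each side of one. Conversely, in the worst case, every high-accuracy certificate based on one earlier policy must pay for $N-1$ eigenvalues on each side. We then treat a fixed number $L\le N$ of earlier policies, with all policies chosen in advance and covariances within a factor of two of the target's. In this setting we identify the logarithm of the minimax sample size up to a square-root error term, uniformly in dimension and horizon. To leading order in the exponent, feedback can square the sample size, and reusing $L$ policies can reduce it to its $L$-th root.

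## 1 Introduction

We study high-confidence upper bounds on the expected cost

$$\mathcal J=\mathbb E_{\xi\sim\pi,\ \tau\sim p(\cdot|\xi)}[J(\tau)],\qquad 0\le J\le 1,$$

where $\xi\in\mathbb R^d$ holds the parameters of a controller and $\tau$ is the resulting trajectory. The policy $\pi$ has not been executed. The data are $M$ runs of each of the earlier policies $\pi_0,\dots,\pi_{L-1}$. Kobilarov [1] bounds $\mathcal J$ by a robust importance sampling estimate plus

$$\frac{\alpha}{2L}\sum_{i=0}^{L-1}e^{D_2(\pi\|\pi_i)}+\frac{1}{\alpha LM}\log\frac1\delta. \tag{1}$$

For Gaussian policies, $D_2$ contains one covariance term per parameter. Changing every variance by ten percent therefore makes (1) useless until $M$ is exponential in $d$.

The control model of [1] has structure that (1) does not use. The law $u_k=\Phi_k(x_k)\xi$ is linear in $\xi$, so an $N$-step run with a scalar input exposes only $N$ linear measurements of $\xi$. However, the unknown dynamics select each measurement using the earlier ones. We ask how much a certificate can gain from this structure. Assuming that (1) is finite and that $\pi$ is chosen independently of the data, we prove the following.

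- The divergence $D_2$ in (1) can be replaced by a closed-form *trimmed divergence* $D_2^{[N]}$ with at most $2N$ covariance terms (Proposition 2).
- With one earlier policy, every certificate needs order $\varepsilon^{-2}\exp D_2^{[N-1]}$ runs in the worst case as the accuracy $\varepsilon$ tends to zero (Proposition 3).
- At fixed accuracy, with $L\le N$ earlier policies chosen in advance, the logarithm of the minimax sample size lies between two values $K_{N-L}$ and $K_N$ of one explicit max-min problem, up to lower-order terms (Proposition 4).

**Approach.** We bound the divergence that remains *hidden* after a run. It consists of a mean part and a covariance part. Eigenvalue interlacing limits how much of the covariance part any system can remove, while one step of feedback extracts the entire mean part. The first fact gives the certificates and the second gives the lower bounds.

**Importance sampling and linear observables.** The bound of [1] combines Catoni's estimator [2] with the second-moment identity of [3]. Later work minimizes such bounds [4, 5], replaces individual policies by their mixture [6], and analyzes sample reuse in gradient methods [7]. In their parameter-based forms, these results use divergences between distributions of the whole vector $\xi$. For a given pair of distributions, Chatterjee and Diaconis [8] showed that the Kullback–Leibler divergence governs the sample size of importance sampling when the log-likelihood ratio concentrates; see also [9]. We use their truncation and rare-set arguments. Our task is to find which trajectory distributions a control system can produce.

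Conditioning importance weights is a known way to reduce variance [10], and Gaussian last-layer parameters are integrated out analytically in [11]. We do not claim these weights as new. The best *fixed* linear measurements for separating two Gaussians go back to Kadota and Shepp [12]; see also [13]. Adaptive covariance detection is studied in [14] with a fresh sample at each step, whereas a trajectory measures the same sample repeatedly. To our knowledge, the trimmed divergence, its attainment by feedback, and the resulting minimax bounds are new.

## 2 Certification of Stochastic Policies

The certification problem is as follows.

> Certification at accuracy $\varepsilon$ and confidence $1-\delta$
> 0. Fix the target $\pi$ and the policies $\pi_0,\dots,\pi_{L-1}$.
> 1. For each $i$, observe $M$ independent runs $(\xi_{ij},\tau_{ij},J(\tau_{ij}))$ of $\pi_i$.
> 2. Output $U$ such that $\mathbb P(\mathcal J\le U\le\mathcal J+\varepsilon)\ge1-\delta$.

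Let $M^*(\varepsilon,\delta)$ be the least $M\ge1$ for which one procedure achieves this on every system of §3. The procedure may be randomized and may use the basis functions $\Phi_k$, but it does not know the dynamics.

**Gaussian policies.** Throughout, $\pi=\mathcal N(\mu,\Sigma)$ and $\pi_i=\mathcal N(\mu_i,\Sigma_i)$ with $0\prec\Sigma\prec2\Sigma_i$. The second inequality is exactly the condition for (1) to be finite. The *relative eigenvalues* $\lambda_1,\dots,\lambda_d$ of $\Sigma_i^{-1}\Sigma$ thus lie in $(0,2)$. For $0<\beta\le2$, the Rényi divergence is

$$D_\beta(\pi\|\pi_i)=\frac\beta2(\mu-\mu_i)^T\big(\beta\Sigma_i+(1-\beta)\Sigma\big)^{-1}(\mu-\mu_i)+\sum_{j=1}^d h_\beta(\lambda_j), \tag{2}$$

where

$$h_\beta(\lambda)=-\frac12\log\lambda-\frac{\log\big(1-(\beta-1)(\lambda-1)\big)}{2(\beta-1)},\qquad h_1(\lambda)=\frac{\lambda-1-\log\lambda}{2}.$$

We call the first term of (2) the *mean term*. Differentiation gives

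$$h_\beta'(\lambda)=\frac{\lambda-1}{2\lambda}\cdot\frac{\beta}{1-(\beta-1)(\lambda-1)}. \tag{3}$$

Thus $h_\beta$ vanishes at $1$ and increases as $\lambda$ moves away from $1$.

**Trimmed divergence.** List the relative eigenvalues above one as $\lambda_1^+\ge\lambda_2^+\ge\cdots$ and those below one as $\lambda_1^-\le\lambda_2^-\le\cdots$. Pad both lists with infinitely many ones, and define

$$D_\beta^{[s]}(\pi\|\pi_i)\triangleq\text{mean term}+\sum_{j=1}^{s}\big[h_\beta(\lambda_j^+)+h_\beta(\lambda_j^-)\big]. \tag{4}$$

## 3 The Control Model: Linearly Parametrized Feedback

A *system* has a Euclidean state space of any dimension, an initial state independent of $\xi$, and dynamics

$$u_k=\Phi_k(x_k)\xi\in\mathbb R,\qquad x_{k+1}\sim p_k(\cdot\,|x_k,u_k),\qquad k=0,\dots,N-1.$$

The rows $\Phi_k$, the transition kernels $p_k$ and the cost $J(\tau)\in[0,1]$ of $\tau=(x_{0:N},u_{0:N-1})$ are measurable and otherwise arbitrary. Constraint violation is the case of an indicator cost. With $m$ inputs, the upper bounds of §4 hold with $Nm$ in place of $N$, by the same proofs.

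Write $P$ and $P_i$ for the laws of $\tau$ under $\pi$ and $\pi_i$, and let $\rho_i=dP/dP_i$. The parameters consistent with $\tau$ form an affine set $A(\tau)$. It is parallel to the *unprobed subspace*

$$W(\tau)=\bigcap_{k<N}\ker\Phi_k(x_k),$$

which has codimension at most $N$.

**Lemma 1.** *Under $\pi$, the conditional law of $\xi$ given $\tau$ is the normalized restriction of the density $\pi$ to $A(\tau)$. Its precision is the restriction of the quadratic form $\Sigma^{-1}$ to $W(\tau)$. The same holds for $\pi_i$, and*

$$\rho_i(\tau)=\frac{\int_{A(\tau)}\pi}{\int_{A(\tau)}\pi_i}=\frac{\mathcal N(u_F\,|\,F\mu,F\Sigma F^T)}{\mathcal N(u_F\,|\,F\mu_i,F\Sigma_iF^T)}, \tag{5}$$

*where $F$ stacks a maximal independent set of the rows $\Phi_k(x_k)$ and $u_F$ lists the corresponding controls.*

*Proof.* We use induction on $k$. Given the history through $x_k$, the row $\Phi_k(x_k)$ is constant, so observing $u_k$ conditions a Gaussian on a linear function. Observing $x_{k+1}$ then changes nothing, because it is conditionally independent of $\xi$. This proves the first claims. The joint law of $(\xi,\tau)$ has likelihood ratio $\pi(\xi)/\pi_i(\xi)$. Its conditional expectation given $\tau$ under $\pi_i$ is (5). □

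In particular, $\rho_i$ can be computed without knowing the dynamics.

We also use the chain rule. Suppose a first observation has likelihood ratio $\rho$, and given that observation, a second has conditional divergence $c$ of order $\beta$. With $t=\beta-1$, their joint divergence is

$$\frac1t\log\mathbb E\big[\rho^te^{tc}\big], \tag{6}$$

read as $\mathbb E[\log\rho+c]$ when $t=0$. The expectation is under the target law. For either sign of $t$, expression (6) is nondecreasing in $c$, and adding a constant to $c$ adds the same constant to (6).

**A simple example.** Let $\xi=(\xi',\xi'')\in\mathbb R^n\times\mathbb R^n$ and $\pi_0=\mathcal N(0,I)$. Take $\pi\propto\pi_0\exp(\gamma\,\xi'^T\xi'')$ with $0<\gamma<1/2$. A fixed linear map needs rank $2n$ to determine the likelihood ratio. A system with feedback needs only $n+1$ steps: it stores the $n$ coordinates of $\xi'$, presents the row $(0,\xi'^T)$, and receives the control $\xi'^T\xi''$. The lower bounds extend this construction to general Gaussian policies.

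## 4 Upper and Lower Bounds for Policy Adaptation

### 4.1 The largest divergence that a system can reveal

For a subspace $W$, let $\tilde\lambda_j$ be the generalized eigenvalues of the form $\Sigma_i^{-1}$ relative to $\Sigma^{-1}$, both restricted to $W$. Define

$$R_{\beta,i}(W)=\sum_jh_\beta(\tilde\lambda_j),\qquad G_{\beta,i}(W)=D_\beta(\pi\|\pi_i)-R_{\beta,i}(W).$$

By Lemma 1 and (2), the conditional divergence of $\xi$ given $\tau$ is $R_{\beta,i}(W(\tau))$ plus a nonnegative mean term.

**Lemma 2.** *(a) The maximum of $G_{\beta,i}(W)$ over subspaces of codimension at most $s$ is $D_\beta^{[s]}(\pi\|\pi_i)$.*

*(b) For every $W$ and $0\le t\le1/2$, we have $G_{1,i}(W)\ge0$ and*

$$G_{1+t,i}(W)\le(1+4t)\,G_{1,i}(W),\qquad G_{1-t,i}(W)\ge(1-2t)\,G_{1,i}(W).$$

*Proof.* Form the padded lists $\tilde\lambda_j^\pm$ as in §2. If $W$ has codimension at most $s$, Cauchy interlacing gives

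$$\lambda_{j+s}^+\le\tilde\lambda_j^+\le\lambda_j^+,\qquad \lambda_j^-\le\tilde\lambda_j^-\le\lambda_{j+s}^-.$$

Hence every bracket is nonnegative in

$$G_{\beta,i}(W)=\text{mean term}+\sum_{j,\pm}\big[h_\beta(\lambda_j^\pm)-h_\beta(\tilde\lambda_j^\pm)\big]. \tag{7}$$

Replacing $\tilde\lambda_j^\pm$ by $\lambda_{j+s}^\pm$ can only increase (7), and the result telescopes to (4).

For equality, take a basis in which $\Sigma^{-1}$ is the identity and $\Sigma_i^{-1}$ is diagonal. Modify it as follows for each $j\le s$. If $\lambda_j^+>1>\lambda_j^-$, replace the two corresponding basis vectors $e^+,e^-$ by the single vector

$$z=\sqrt{1-\lambda_j^-}\;e^++\sqrt{\lambda_j^+-1}\;e^-.$$

Both forms take the value $\lambda_j^+-\lambda_j^-$ at $z$. If exactly one of $\lambda_j^\pm$ differs from one, delete its basis vector. The resulting vectors are orthogonal in both forms and span a subspace of codimension at most $s$. Its generalized eigenvalues are those omitted from (4), together with ones. This proves (a).

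For (b), each bracket in (7) is an integral of $|h_\beta'|$. By (3), the integrand equals its value at $\beta=1$ times

$$\frac{\beta}{1-(\beta-1)(\lambda-1)}.$$

After simultaneous diagonalization, the same factor multiplies each coordinate of the mean term. Since $|\lambda-1|<1$, the factor is at most $\frac{1+t}{1-t}\le1+4t$ when $\beta=1+t$. It is at least $\frac{1-t}{1+t}\ge1-2t$ when $\beta=1-t$. □

**Lemma 3.** *Let $L\le N$ and $0<\beta\le2$, and let $W$ have codimension at most $N-L$. There is a system with deterministic, time-varying affine dynamics such that*

$$D_\beta(P\|P_i)\ge G_{\beta,i}(W)\qquad\text{for all }i=0,\dots,L-1.$$

*Its control law is $u_k=y_k^T\xi$, where $y_k\in\mathbb R^d$ is a block of the state.*

*Proof.* The rest of the state is a register of past controls. Let the first $N-L$ vectors $y_k$ be constants spanning $W^\perp$, and write $\bar u$ for the resulting controls.

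Given $\bar u$, the laws of $\xi$ under $\pi$ and $\pi_i$ are $\mathcal N(m,S)$ and $\mathcal N(m_i,S_i)$. The covariances are constant and have range $W$. The difference $\Delta_i=m-m_i$ lies in $W$ and is affine in $\bar u$. By interlacing, $C_i=\beta S_i+(1-\beta)S$ is positive definite on $W$. Taking its inverse on $W$, set

$$y_{N-L+i}=C_i^{-1}\Delta_i,\qquad i=0,\dots,L-1.$$

This is an affine function of earlier controls.

Given $\bar u$ with $\Delta_i\ne0$, the control $u_{N-L+i}$ is a nondegenerate scalar Gaussian under both policies. With $y=y_{N-L+i}$, its divergence is at least its mean term,

$$\frac\beta2\,\frac{(y^T\Delta_i)^2}{y^TC_iy}=\frac\beta2\,\Delta_i^TC_i^{-1}\Delta_i .$$

The right-hand side is also a lower bound when $\Delta_i=0$. It equals the conditional divergence of $\xi$ given $\bar u$, minus the constant $R_{\beta,i}(W)$.

Apply (6) to $(\bar u,u_{N-L+i})$ and to $(\bar u,\xi)$. The second pair has divergence $D_\beta(\pi\|\pi_i)$, so the first has divergence at least $G_{\beta,i}(W)$. The first pair is a function of $\tau$, and data processing finishes the proof. □

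**Proposition 1.** *For each $i$ and $0<\beta\le2$,*

$$D_\beta^{[N-1]}(\pi\|\pi_i)\ \le\ \sup_{\text{systems}}D_\beta(P\|P_i)\ \le\ D_\beta^{[N]}(\pi\|\pi_i).$$

*Proof.* By Lemma 2(a), the conditional divergence of $\xi$ given $\tau$ is at least $D_\beta(\pi\|\pi_i)-D_\beta^{[N]}(\pi\|\pi_i)$. Applying (6) to $(\tau,\xi)$ gives the upper bound. For the lower bound, apply Lemma 3 to the single policy $\pi_i$ and the maximizing subspace of Lemma 2(a) for $s=N-1$. □

The summands in (4) are nonincreasing in $j$, so the left side is at least $1-1/N$ times the right side.

### 4.2 A certificate with the trimmed divergence

Let $\psi(x)=\log(1+x+x^2/2)$ and define

$$\widehat{\mathcal J}_\alpha=\frac1{\alpha LM}\sum_{i,j}\psi\big(\alpha J(\tau_{ij})\rho_i(\tau_{ij})\big).$$

**Proposition 2.** *Fix $\pi$ and $\alpha>0$ in advance. Each $\pi_i$ may depend on earlier batches. With probability at least $1-\delta$,*

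$$\mathcal J\le\widehat{\mathcal J}_\alpha+\frac\alpha{2L}\sum_{i=0}^{L-1}e^{D_2^{[N]}(\pi\|\pi_i)}+\frac1{\alpha LM}\log\frac1\delta .$$

*Proof.* We follow the exponential moment argument of [1, 2]. Put $v_i=\exp D_2^{[N]}(\pi\|\pi_i)$ and $X_{ij}=J(\tau_{ij})\rho_i(\tau_{ij})$. Given the past, $X_{ij}$ has mean $\mathcal J$. Its second moment is at most $v_i$ by Proposition 1. Since $e^{-\psi(x)}\le1-x+x^2/2$, each factor

$$\exp\big(\alpha\mathcal J-\psi(\alpha X_{ij})-\alpha^2v_i/2\big)$$

has conditional mean at most one. Apply Markov's inequality to their product. □

For the lower bounds, we add a binary collision flag to the state of Lemma 3 and take its final value as the cost. The flag is drawn in the last transition, with a probability that depends on the controls. By (5), the ratios $\rho_i$ remain the same functions of the controls for every choice of this probability.

**Proposition 3.** *Let $L=1$ and $0<\delta<1/4$. For every $\varepsilon>0$,*

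$$M^*(\varepsilon,\delta)\le\Big\lceil 8\,\varepsilon^{-2}e^{D_2^{[N]}(\pi\|\pi_0)}\log\frac2\delta\Big\rceil,$$

*while*

$$\liminf_{\varepsilon\to0}\ \varepsilon^2M^*(\varepsilon,\delta)\ge\frac1{16}\,e^{D_2^{[N-1]}(\pi\|\pi_0)}\log\frac1{4\delta}.$$

*Proof.* Since $e^{\psi(x)}=1+x+x^2/2$, the preceding argument also controls the opposite deviation. Choose $\alpha=\sqrt{2\log(2/\delta)/(Mv_0)}$. Then, with probability at least $1-\delta$,

$$|\widehat{\mathcal J}_\alpha-\mathcal J|\le\sqrt{2v_0\log(2/\delta)/M}.$$

Adding this radius to the estimate gives the upper bound.

For the lower bound, take the system constructed in Proposition 1 with $\beta=2$. Then $v=\mathbb E_{P_0}\rho_0^2$ is finite and at least $\exp D_2^{[N-1]}(\pi\|\pi_0)$. Compare the collision probabilities $1/2$ and $1/2+\gamma$, where

$$\gamma=\min\{2\varepsilon\rho_0/v,\ 1/2\}.$$

The two values of $\mathcal J$ differ by $\mathbb E_{P_0}[\rho_0\gamma]$, which is $(2-o(1))\varepsilon$ by monotone convergence. For small $\varepsilon$, checking whether $U>1/2+\varepsilon$ therefore distinguishes the systems, with both error probabilities at most $\delta$.

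The Kullback–Leibler divergence of the second data law from the first is at most $4M\,\mathbb E_{P_0}\gamma^2\le16M\varepsilon^2/v$. By the Bretagnolle–Huber inequality, the two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $16M\varepsilon^2/v\ge\log\frac1{4\delta}$. □

### 4.3 The minimax exponent for several earlier policies

A single system need not be worst for all earlier policies at once. The relevant quantity is

$$K_s\triangleq\max_{\operatorname{codim}W\le s}\ \min_{0\le i<L}G_{1,i}(W).$$

The maximum exists by compactness. For $L=1$, Lemma 2(a) gives $K_s=D_1^{[s]}(\pi\|\pi_0)$. Our main result is the following.

**Proposition 4.** *Let $L\le N$, $0<\varepsilon\le1/2$ and $0<\delta\le1/4$, and put $\ell=\log(3L/\varepsilon)$. For policies fixed in advance,*

$$K_{N-L}-3\sqrt{\ell K_{N-L}}-\log(2L)\ \le\ \log M^*(\varepsilon,\delta)\ \le\ K_N+4\sqrt{\ell K_N}+2\ell+\log\frac{28\log(2/\delta)}{\varepsilon^2}.$$

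*If also $\Sigma\succeq\Sigma_i/2$ for all $i$, then $0\le K_N-K_{N-L}\le L/4$, and so*

$$\log M^*(\varepsilon,\delta)=K_N+O\big(1+\sqrt{K_N}\big). \tag{8}$$

*The implied constant depends only on $L$, $\varepsilon$ and $\delta$.*

*Proof.* **Upper bound.** For $0<t\le1/2$, applying (6) to $(\tau,\xi)$ and dropping the conditional mean term gives

$$\mathbb E_P\exp\Big(t\big[\log\rho_i-G_{1+t,i}(W(\tau))\big]\Big)\le1 .$$

Apply Markov's inequality, a union bound and Lemma 2(b). With $P$-probability at least $1-Le^{-\ell}=1-\varepsilon/3$,

$$\min_i\log\rho_i\le(1+4t)\min_iG_{1,i}(W(\tau))+\frac\ell t\le(1+4t)K_N+\frac\ell t .$$

For $t=\frac12\min\{1,\sqrt{\ell/K_N}\}$, the last expression is at most

$$\log T\triangleq K_N+4\sqrt{\ell K_N}+2\ell .$$

We now use a truncated balance heuristic [6, 15]. The weight $\omega=(\sum_i\rho_i^{-1})^{-1}$ is the density of $P$ with respect to $\sum_iP_i$. Since $\omega\le\min_i\rho_i$, we have $P(\omega>T)\le\varepsilon/3$. Consider

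$$Z=\frac1M\sum_{i,j}J(\tau_{ij})\,\omega(\tau_{ij})\,I_{\{\omega(\tau_{ij})\le T\}} .$$

Its mean is $\mathbb E_P[JI_{\{\omega\le T\}}]\in[\mathcal J-\varepsilon/3,\mathcal J]$. It is a sum of independent terms in $[0,T/M]$, with total variance at most $M^{-1}\mathbb E_P[\omega I_{\{\omega\le T\}}]\le T/M$. Bernstein's inequality gives

$$\mathbb P\big(|Z-\mathbb EZ|>\varepsilon/3\big)\le2\exp\Big(-\frac{M\varepsilon^2}{27T}\Big).$$

Thus $U=Z+2\varepsilon/3$ succeeds with $M=\lceil27T\varepsilon^{-2}\log(2/\delta)\rceil$.

**Lower bound.** Write $K=K_{N-L}$. The claim is trivial if $K\le9\ell$. Otherwise set $t=\sqrt{\ell/(2K)}<1/2$. Apply Lemma 3 with $\beta=1-t$ and a subspace attaining $K$. By Lemma 2(b), the resulting system satisfies

$$D_{1-t}(P\|P_i)\ge(1-2t)K\qquad\text{for every }i.$$

Define $T'$ by $\log T'=K-3\sqrt{\ell K}$, which is at most $(1-2t)K-\ell/t$. Then

$$P(\rho_i\le T')\le T'^{\,t}\,\mathbb E_P\rho_i^{-t}=T'^{\,t}e^{-tD_{1-t}(P\|P_i)}\le e^{-\ell}.$$

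The set of control sequences $B=\{\min_i\rho_i>T'\}$ therefore has $P(B)\ge5/6$. By its definition, $P_i(B)\le1/T'$ for every $i$.

Compare the system that never collides with the system that collides exactly on $B$. Run both with the same parameters $\xi_{ij}$ and the same randomness in the certificate. Their data differ with probability at most $LM/T'$. A valid certificate is at most $1/2$ on the first system and at least $5/6$ on the second, each with probability at least $3/4$. The data must therefore differ with probability at least $1/2$. Hence $M\ge T'/(2L)$.

**The gap.** Enlarge a subspace $W$ attaining $K_N$ by at most $L$ dimensions, to obtain $W'$ of codimension at most $N-L$. The generalized eigenvalues on $W'$ lie in $[1/2,2)$. Lemma 2(a), applied inside $W'$ with zero means, gives

$$R_{1,i}(W')-R_{1,i}(W)\le L\,[h_1(2)+h_1(1/2)]=L/4 .$$

Thus $K_{N-L}\ge K_N-L/4$. □

### 4.4 Illustration

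The means are equal in all three examples. In b) and c), the eigenvalues and $L,\varepsilon,\delta$ are fixed while $N$ grows.

a) *Many parameters.* Let $d=10{,}000$ and $N=100$. Multiply half of the variances by $1.1$ and the rest by $0.9$. Then $D_2\approx50.25$, whereas $D_2^{[N]}\approx1.005$. With $\alpha$ tuned in each case, the confidence term of Proposition 2 is about $5\times10^{10}$ times smaller than (1).

b) *Feedback can square the sample size.* Let the relative eigenvalues take two values $\lambda^+\in(1,2)$ and $\lambda^-\in[1/2,1)$, each at least $N$ times, with $h_1(\lambda^+)=h_1(\lambda^-)=h$.

Suppose first that the rows $\Phi_k(x_k)$ are jointly independent of $\xi$. Given these rows, the controls are a projection with at most $N$ relative eigenvalues, all in $[\lambda^-,\lambda^+]$. Hence $D_{1+t}(P\|P_0)\le(1+4t)Nh$ for $0<t\le1/2$. The proof of Proposition 4 shows that $\exp(Nh+O(\sqrt N))$ runs suffice. With feedback, (8) gives

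$$M^*=\exp\big(2Nh+O(\sqrt N)\big).$$

c) *Reuse can take an $L$-th root.* Let $\Sigma=I$, and split $\mathbb R^{2NL}$ into $L$ coordinate blocks of size $2N$, with projections $\Pi_i$. Let $\Sigma_i$ be diagonal and equal to the identity outside block $i$. Within that block, it has $N$ entries $\lambda\in(1,2)$ and $N$ entries $1/\lambda$. Put $\kappa=(\lambda+\lambda^{-1}-2)/2$. By (8), any one of these policies alone requires $\exp(N\kappa+O(\sqrt N))$ runs.

Let the $s\le N$ columns of $Q$ be an orthonormal basis of $W^\perp$. Jacobi's complementary minor identity and $\log\det X\le\operatorname{tr}(X-I)$ give

$$G_{1,i}(W)=\tfrac12\big[\operatorname{tr}(Q^T\Sigma_i^{-1}Q)-s+\log\det(Q^T\Sigma_iQ)\big]\le\kappa\operatorname{tr}(Q^T\Pi_iQ).$$

Averaging over $i$ shows that $K_N\le N\kappa/L$. Pairing as in Lemma 2 within each block shows that $K_N\ge\lfloor N/L\rfloor\kappa$. Using all $L$ policies therefore gives

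$$M^*=\exp\big(N\kappa/L+O(\sqrt N)\big).$$

This gain comes from the limited horizon. For the same policies and a horizon of at least $d+L$, one may take $W=\{0\}$, and the exponent returns to $N\kappa$.

## 5 Application to Noisy Actuators

The effect of feedback persists when controls are noisy. As in the point-mass example of [1], let the plant receive $\tilde u_k=\Phi_k(x_k)\xi+w_k$. We take the $w_k$ to be independent $\mathcal N(0,\sigma^2)$ variables and assume $\|\Phi_k\|\le1$. The trajectory now records $\tilde u_k$ in place of $u_k$. Put $r=N/\sigma^2$.

**Proposition 5.** *Let $\pi=\mathcal N(0,\lambda I_d)$ and $\pi_0=\mathcal N(0,I_d)$.*

*(a) Every system has $D_1(P\|P_0)\le r(\lambda-1)^2/2$.*

*(b) For fixed $\lambda$, some system attains a fraction $1-o(1)$ of this bound as $r\to\infty$ and $r/d\to0$, with $d\le N$.*

*(c) If the rows are jointly independent of $\xi$ and the actuator noise, then $D_1(P\|P_0)\le(1+O(|\lambda-1|))\,r(\lambda-1)^2/16$ as $\lambda\to1$.*

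*Proof.* Let $g_j$ be the eigenvalues of $\Gamma=\sigma^{-2}\sum_k\Phi_k(x_k)^T\Phi_k(x_k)$, so that $\sum_jg_j\le r$. By Bayes' rule, the conditional precisions of $\xi$ are $\lambda^{-1}I+\Gamma$ and $I+\Gamma$. Let $\Delta$ be the difference of the conditional means, and let $q=\Delta^T(I+\Gamma)\Delta/2$ be the mean term. Then (6) gives

$$D_1(P\|P_0)+\mathbb E_Pq=\mathbb E_P\sum_j\varphi(g_j),\qquad \varphi(g)=h_1(\lambda)-h_1\Big(\frac{\lambda(1+g)}{1+\lambda g}\Big). \tag{9}$$

Here $\varphi(0)=0$ and

$$\varphi'(g)=\frac{(\lambda-1)^2}{2(1+g)(1+\lambda g)^2}\le\frac{(\lambda-1)^2}{2}.$$

This proves (a).

For (b), set $n=\lceil N/\sqrt r\rceil$ and probe the coordinates cyclically for $N-n$ steps. At that point $\max_jg_j\le2r/d\to0$ and $\sum_jg_j=(1-o(1))r$. For this initial segment, the right side of (9) is therefore $(1-o(1))r(\lambda-1)^2/2$. In the last $n$ steps, probe the unit vector parallel to the segment's $\Delta$. The average of these controls has conditional divergence at least

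$$\frac{\|\Delta\|^2}{2(1+\sigma^2/n)}\ge\frac{q}{(1+r^{-1/2})(1+2r/d)}.$$

The chain rule proves (b).

For (c), condition on the rows. The relative eigenvalues of the recorded controls, apart from ones, are $1+(\lambda-1)g_j/(1+g_j)$. Now use $h_1(1+x)=(1+O(|x|))x^2/4$ and $g^2/(1+g)^2\le g/4$. □

For a small uniform rescaling of the covariance, feedback can thus multiply the trajectory divergence by a factor approaching eight.

## 6 Conclusion

For Gaussian policies over linearly parametrized control laws with a scalar input, the Rényi term of [1] can be trimmed to $N$ eigenvalues on each side of one. For a single earlier policy, $N-1$ on each side are unavoidable in the worst case. The improvement can be exponential when the parameters far outnumber the time steps. When $N>d$, nothing is trimmed, and Proposition 3 shows that the original factor $e^{D_2}$ is necessary at high accuracy.

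Our lower bounds allow a state that stores past controls, so more restricted plants may admit better certificates. All results assume a target chosen independently of the certification data, and Proposition 4 also fixes the earlier policies. We leave open the exponent when the same runs are used both to choose and to certify the policies.
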